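# Estimation of First-Price Auctions When Bidders Respond to the Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

An econometrician who experiments with the reserve price of a first-price auction changes the equilibrium she is trying to measure. We ask whether she can still learn the bidders' values, and show that their response makes learning faster. For any number of asymmetric bidders with independent private values, the identity of the winner at announced reserves identifies every value distribution, although no bid or price is ever observed. For densities bounded above and below, a polynomial-time algorithm reaches Kolmogorov error $\varepsilon$ on the effective support from $\tilde O(\varepsilon^{-3})$ auctions, and this exponent is optimal. If bidders do not respond to the reserve, as earlier work assumes, $\Omega(\varepsilon^{-5})$ auctions are necessary. If the price is also recorded and the seller may announce a coin flip between two reserves, $\tilde O(\varepsilon^{-2})$ auctions suffice. This beats the cube-root rate that limits passive observation, and matches up to logarithms the rate obtained by observing the values themselves.

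## 1 Introduction

A seller who wants to learn about her bidders can experiment with the reserve price. Blum, Mansour and Morgenstern [BMM15] showed that such experiments reveal every bid distribution even when only the winner is recorded. Cherapanamjeri, Daskalakis, Ilyas and Zampetakis [CDIZ22] improved the sample bounds. Both works assume that bids do not react to the experiment. A remark in [CDIZ22, Section 2.3] warns that inserted bids can move the equilibrium of a first-price auction, and that paper estimates *value* distributions only from passive observations.

In this paper we ask what the experiment reveals when the equilibrium does move. The seller announces the reserve, and the bidders play the Bayes–Nash equilibrium of the announced auction. Three things make the question difficult: (i) every reserve produces different bid distributions; (ii) the bidders are asymmetric, so the equilibrium has no closed form and the highest value need not win; and (iii) without prices, no bid distribution can be estimated, so the usual first-order condition cannot be inverted.

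We obtain the following results for $k\ge2$ bidders whose value densities are bounded above and below.

▶ **When only the winner is recorded,** the winning probabilities at announced reserves determine the value distributions, and the inverse map is Lipschitz (Theorem 2.2). A polynomial-time algorithm attains error $\varepsilon$ from $\tilde O(k^{-2}\varepsilon^{-3})$ auctions, with reserves fixed in advance (Theorem 2.3). The exponent of $\varepsilon$ is optimal, and it rises to at least five if the reserve is concealed (Theorem 2.12).

▶ **When the price is also recorded,** $\tilde O(\varepsilon^{-2})$ auctions suffice, provided the seller can announce a fair coin flip between two reserves (Theorem 3.2). This holds whichever equilibrium the bidders play.

For fixed $k$, the numbers of auctions compare as follows. Only the last entry uses the coin.

| | Winner only | Winner and price |
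|---|---|---|
| Bidders do not respond | $\Omega(\varepsilon^{-5})$ | $\Omega(\varepsilon^{-3})$ |
| Bidders respond | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-2})$ |

We know of no earlier result that identifies an asymmetric first-price model in equilibrium from winners alone. Nor do we know one that estimates its value distributions at a near-parametric rate without smoothness assumptions on the densities. The closest work is the following.

- Athey and Haile [AH02] identify the model from the winner *and the price*; see [AH07] for a survey. With symmetric bidders our identification question is trivial, since the item goes unsold with probability $G(r)^k$. With unresponsive bidders, winner data are current status data with competing risks [GMW08].

- From passive winner and price data, [CDIZ22, Section 2.4] estimates value distributions in Kolmogorov distance with $\tilde O(k^2\varepsilon^{-6})$ auctions, given Lipschitz bid distributions. When all bids are seen, Guerre, Perrigne and Vuong [GPV00] show that estimating values costs a derivative, and the estimators of [LW18, PS19] attain the cube-root rate under minimal smoothness. The upper right entry of the table is this known barrier.

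- Chawla, Hartline and Nekipelov [CHN16] use equilibrium bids in a randomized auction to estimate the revenue of rank-based auctions at a near-parametric rate, for symmetric bidders. Random reserves appear in [ELLV94, LP03], where values are recovered through the first-order condition. We instead use the type that is indifferent between two distant bids, as is done with tax notches [KW13]. Similar jumps in bidding arise under bidder-specific reserves [Kot18].

- We use Lebrun's characterization of equilibrium [Leb99, Leb06]. Qualitative continuity of the equilibrium is proved in [Leb02], and expansions around the symmetric case in [FG03]. Our stability estimate is a quantitative relative of the comparison arguments in [Leb99, MR03] and the payoff comparisons in [Kir09].

### 1.1 Preliminaries

**The model.** In each auction, $k\ge 2$ risk-neutral bidders draw fresh independent values $v_i\sim G_i$. The highest bid wins if it is at least the reserve, ties are broken uniformly, and the winner pays her bid. Bidders know $G=(G_1,\dots,G_k)$ and play a Bayes–Nash equilibrium of the single auction. We write $Z\in\{0,\dots,k\}$ for the winner, with $Z=0$ for no sale, and $Y$ for the price.

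**Assumption 1.1.** Each $G_i$ has a continuous density on $[0,1]$ with values in $[\alpha,\eta]$, and $\prod_iG_i(p)\ge\gamma$. The parameters $\alpha,\eta>0$ and $p,\gamma\in(0,1)$ are known.

Adapting [BMM15, CDIZ22], we call $[p,1]$ the *effective support*. An estimate is *$\varepsilon$-accurate* if $|\hat G_i(v)-G_i(v)|\le\varepsilon$ for all $i\in[k]$ and $v\in[p,1]$.

**Constants.** The letters $C$ and $c$ denote large and small positive constants that depend only on $\alpha,\eta,\gamma$, and never on $k$. They may change from line to line. Order notation hides the same dependence. We take $\varepsilon,\delta\in(0,1/2)$ and write $\|\cdot\|$ for the maximum norm on $\mathbb R^k$.

**Log-distributions.** Put $L_i=\log G_i$ and
$$\Lambda=\eta/\gamma\ge 1,\qquad \kappa=\Lambda/\alpha,\qquad T=\kappa\log(1/\gamma).$$
For $r\in[p,1)$, a profile of $k$ Lipschitz functions on $[r,1]$ is *admissible* if each vanishes at $1$ and has slopes in $[\alpha,\Lambda]$. The true profile $L$ is admissible. Hence $k\alpha(1-p)\le\log(1/\gamma)$, that is,
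$$k\Lambda(1-p)\le T.\tag{1}$$
Every admissible profile therefore takes values in $[-T/k,0]$. If $k\varepsilon>T$, the estimate $\hat G_i\equiv1$ is $\varepsilon$-accurate, so we assume $k\varepsilon\le T$ throughout. The natural scale of error is thus $1/k$, which explains why some of our bounds decrease with $k$. Since $\exp$ is $1$-Lipschitz on $(-\infty,0]$, it suffices to estimate $L$.

## 2 Estimation from the Winner's Identity

We first define the observations.

**Definition 2.1 (Announced-Reserve Data).** The econometrician announces a reserve $r\in[0,1]$. The bidders play the equilibrium for that reserve, and she observes only $Z$. We write $W_i(r)=\Pr(Z=i)$ for $i=0,\dots,k$.

**Theorem 2.2 (Identification and Stability).** *Let $G$ and $\tilde G$ satisfy Assumption 1.1, with winning probabilities $W$ and $\tilde W$. Then*
$$\max_{i\in[k]}\sup_{v\in[p,1]}|G_i(v)-\tilde G_i(v)|\le C\max_{i\in[k]}\sup_{r\in[p,1]}|W_i(r)-\tilde W_i(r)|.$$

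Every $p\in(0,1)$ is allowed if we take $\gamma=(\alpha p)^k$. So $W$ identifies $G$ on all of $[0,1]$.

**Theorem 2.3 (Estimation from Winners).** *Under Assumption 1.1, there is an algorithm that uses*
$$n\le \frac{C}{k^2\varepsilon^3}\log\frac1{\varepsilon\delta}$$
*observations as in Definition 2.1 and is $\varepsilon$-accurate with probability at least $1-\delta$. Its reserves are fixed in advance, and it performs $O(n)+(k/\varepsilon)^{C}$ elementary real operations.*

### 2.1 Approach

Fix a reserve $r$. Index each bid by $t$, the logarithm of the probability that nobody bids higher. Let $x_i(t)$ be the logarithm of the probability that bidder $i$ does not bid higher. Then $W_i(r)=\int e^t\,dx_i(t)$, and integration by parts will give
$$W_0(r)L_i(r)+W_i(r)+\int_{\log W_0(r)}^0e^t\,x_i(t)\,dt=0.\tag{2}$$

The curve $x$ is not observed, but it depends only on the distributions of values above $r$. This suggests recovering $L$ from the top down: compute $x$ from the part of $L$ already known, read off $L_i(r)$ from (2), and lower $r$. In inverse problems this strategy is called layer stripping [SCII91]. It never differentiates the data.

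The difficulty is that $x$ also depends on values just above $r$, so errors feed back into themselves. Moreover, the equilibrium equations are singular exactly there. The main step, Lemma 2.9, shows that types close to the reserve nevertheless have little influence on the integral in (2).

### 2.2 Equilibrium Paths

We use the following known characterization.

**Lemma 2.4 ([Leb99, Leb06]).** *Let the $G_i$ have continuous positive densities on $[0,1]$, and let $r\in(0,1)$. An equilibrium exists, and it is unique up to null sets and bids that never win. Types below $r$ do not win, and types above $r$ bid at least $r$. For some $\bar b\in(r,1)$, the inverse bid functions $\phi_i$ are strictly increasing and differentiable on $(r,\bar b]$, with $\phi_i(b)>b$, $\phi_i(\bar b)=1$ and*
$$\sum_{j\ne i}\frac{d}{db}\log G_j(\phi_j(b))=\frac1{\phi_i(b)-b}.$$
*Moreover, $\phi_i(r+)=r$ for all but at most one $i$.*

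We rewrite these equations in the variable $t$, with dots denoting derivatives in $t$. The first notion below is broad enough to include numerical approximations.

**Definition 2.5.** Let $-T\le t_*<0$. A *trajectory* on $[t_*,0]$ consists of Lipschitz functions $x_1,\dots,x_k,b$ and bounded measurable functions $\phi_1,\dots,\phi_k$ such that:

1. $x(0)=0$ and $\sum_ix_i(t)=t$;
2. the *margins* $m_i=\phi_i-b$ are positive on $(t_*,0]$;
3. almost everywhere, $w_i:=1-\dot x_i\in[0,2]$ and $\dot b=w_im_i$ for every $i$.

For $L$ admissible on $[r,1]$, an *equilibrium path* of $(L,r)$ is a trajectory on $[t_0,0]$, where $t_0=\sum_iL_i(r)$, with
$$x_i=L_i(\phi_i),\qquad \dot x_i\ge0,\qquad \phi_i(t_0)=b(t_0)=r.$$
We extend it by constants to $t<t_0$.

Since $\sum_iw_i=k-1$, every trajectory satisfies
$$\dot b=\frac{k-1}{\sum_j1/m_j},\qquad \dot x_i=1-\frac{\dot b}{m_i}.\tag{3}$$
On an equilibrium path we also have $\dot b\le m_i\le 1$ and $\dot x_i/\Lambda\le\dot\phi_i\le\dot x_i/\alpha$.

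Differential inequalities below hold almost everywhere. At almost every time, the maximum of finitely many Lipschitz functions has the same derivative as each function attaining it.

**Lemma 2.6.** *On an equilibrium path, at time $t=t_0+\tau$ with $0<\tau\le|t_0|$,*
$$\text{(a)}\quad \dot x_i\le\frac{1+\kappa}{k},\qquad\qquad \text{(b)}\quad m_i\ge\mu(\tau):=\frac{(e^{-T}\tau)^{2\kappa+1}}{k\Lambda}.$$

*Proof.* Let $m=m_j$ and $M=m_l$ be the smallest and largest margins. By (3), $\dot x_j$ is the smallest of the $\dot x_i$, so
$$(k-1)\dot x_j\le\sum_{i\ne l}\dot x_i=w_l=\dot b/M\le m/M.$$
Using $\dot m_i/m_i=\dot\phi_i/m_i-w_i$ and $w_l\le w_j$, we get
$$\frac{d}{dt}\log m\le\frac1{(k-1)\alpha M}-w_j,\qquad \frac d{dt}\log M\ge\frac{1-m/M}{\Lambda M}-w_j.\tag{4}$$
Thus $m/M$ is decreasing whenever it is below $1-\kappa/(k-1)$. It equals $1$ at $t=0$, so it is never below that level. Since $\dot b\ge(k-1)m/k$, we obtain $\dot x_i\le1-\frac{k-1}{k}\frac mM\le\frac{1+\kappa}k$, which is (a).

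For (b), the sum $S=\sum_im_i$ satisfies $\dot S\ge1/\Lambda-k\dot b\ge1/\Lambda-S$. Hence $M\ge(1-e^{-\tau})/(k\Lambda)$, and (4) gives $\frac d{dt}\log m\le2\kappa/(1-e^{-\tau})$. Integrating up to time $0$, where $m=M$, yields
$$m(t)\ge\frac{1-e^{-|t_0|}}{k\Lambda}\left(\frac{e^\tau-1}{e^{|t_0|}-1}\right)^{2\kappa}\ge\mu(\tau).\qquad\square$$

**Lemma 2.7.** *Every admissible pair $(L,r)$ has an equilibrium path. For the true profile, the equilibrium of the auction gives such a path, with $t_0=\log W_0(r)$, and (2) holds.*

*Proof.* Take the equilibrium of Lemma 2.4 and put $x_i=L_i(\phi_i(b))$ and $t=\sum_ix_i$. Then $dt/db=\frac1{k-1}\sum_i1/m_i>0$, and the first-order condition becomes $\dot b=w_im_i$.

The derivation of (4) did not use the boundary condition at $r$. If some $\phi_i(r+)$ exceeded $r$, then $M$ would stay bounded away from zero, and by (4) so would $m$. This contradicts $\phi_j(r+)=r$ for $j\ne i$. So we have an equilibrium path, and the bid distributions have no atoms in $[r,\bar b]$. Consequently
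$$W_0(r)=e^{t_0},\qquad W_i(r)=\int_{t_0}^0e^{t-x_i}\,d(e^{x_i})=\int_{t_0}^0e^t\dot x_i\,dt,$$
and (2) follows.

Any admissible profile is a uniform limit of $C^1$ admissible profiles. Their exponentials extend to distribution functions covered by Lemma 2.4, so they have equilibrium paths. These paths are uniformly Lipschitz, so a subsequence converges uniformly. Lemma 2.6(b) lets us pass to the limit in (3) on compact subsets of $(t_0,0]$. The limit is an equilibrium path. $\square$

### 2.3 Proof of Theorem 2.2

#### 2.3.1 Comparing Two Trajectories

Consider two trajectories on $[t_*,0]$, the second marked by tildes. Put $z=x-\tilde x$ and $u=b-\tilde b$. At time $t$, the first trajectory offers bidder $i$ the winning probability $q_i=e^{t-x_i}$ at price $b$. The second offers $\tilde q_i=e^{t-\tilde x_i}$ at price $\tilde b$. We track how much an intermediate type prefers the second offer. Fix $\theta\in[0,1]$ and define
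$$\psi_i=\theta\phi_i+(1-\theta)\tilde\phi_i,\qquad \bar m_i=\theta m_i+(1-\theta)\tilde m_i,\qquad \bar q_i=(1-\theta)q_i+\theta\tilde q_i,$$
$$y_i=\frac{\tilde q_i-q_i}{\bar q_i},\qquad \zeta_i=\frac{\tilde q_i(\psi_i-\tilde b)-q_i(\psi_i-b)}{\bar q_i}=u+\bar m_iy_i.\tag{5}$$
The payoff differences $\zeta_i$ obey a maximum principle in which the singular factors $1/m_i$ do not appear.

**Lemma 2.8.** *Suppose each $\psi_i$ is Lipschitz and nondecreasing, and $\phi_i-\tilde\phi_i=a_iz_i+f_i$ for bounded measurable functions $a_i\ge0$ and $f_i$. Let $\Gamma=\int_{t_*}^0\|f\|\,dt$. Then, on $[t_*,0]$,*
$$|u|\le\|\zeta\|\le e^{2T}\Big(\min\{|u(0)|,|u(t_*)|\}+4\Gamma\Big).$$

*Proof.* We have $\dot q_i=w_iq_i$, so $q_i\dot b=\dot q_i(\phi_i-b)$. Therefore
$$\frac d{dt}\big[q_i(\psi_i-b)\big]=q_i\dot\psi_i+\dot q_i(\psi_i-\phi_i),$$
and likewise for the second trajectory. Subtracting, and writing $\omega_i=\dot{\bar q}_i/\bar q_i\in[0,2]$, we obtain
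$$\dot\zeta_i=\big[\dot\psi_iy_i+\omega_ia_iz_i\big]+\omega_i(f_i-\zeta_i).\tag{6}$$

For $t>t_*$, the numbers $z_i$, $y_i$ and $\zeta_i-u$ have the same sign, and $\sum_iz_i=0$. Hence $\min_i\zeta_i\le u\le\max_i\zeta_i$, and by continuity this also holds at $t_*$. The bracket in (6) is therefore nonnegative at an index maximizing $\zeta_i$ and nonpositive at one minimizing it.

It follows that $\frac d{dt}\|\zeta\|\ge-2\|\zeta\|-2\|f\|$. Since every $\zeta_i(0)$ equals $u(0)$, Grönwall's inequality gives $\|\zeta\|\le e^{2T}(|u(0)|+2\Gamma)$.

It remains to show $|u(0)|\le|u(t_*)|+2\Gamma$. Suppose $u(0)>2\Gamma$. While $\min_i\zeta_i$ is positive, (6) bounds its derivative above by $2\|f\|$. Going backward from time $0$, it therefore never falls below $u(0)-2\Gamma$. Thus $u(t_*)\ge u(0)-2\Gamma$. The case $u(0)<-2\Gamma$ is symmetric. $\square$

#### 2.3.2 The Influence of Types Near the Reserve

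For profiles $L,\tilde L$ admissible on $[r,1]$, define
$$E(v)=\sup_{s\in[v,1]}\|L(s)-\tilde L(s)\|,$$
with $E(v)=0$ for $v>1$. This function is nonincreasing and $\Lambda$-Lipschitz, and $kE\le T$.

**Lemma 2.9.** *For every $\xi\in(0,1)$ there is $\sigma>0$, depending only on $\xi,\alpha,\eta,\gamma$, such that any equilibrium paths of $(L,r)$ and $(\tilde L,r)$ satisfy*
$$\int_{t_0}^0\|x-\tilde x\|\,dt\le\xi\,E(r)+C\,E(r+\sigma/k).$$

*Proof.* **Step 1: aligning the starting times.** Let $t_*=\max\{t_0,\tilde t_0\}$. We have $|t_0-\tilde t_0|\le kE(r)$. By Lemma 2.6(a), no coordinate of $x$ or $\tilde x$ moves by more than $(1+\kappa)E(r)$ before time $t_*$. Until then, $\|z\|\le CE(r)$ and $\dot b\le\phi_i-r\le CE(r)$, and the same bound holds for $\dot{\tilde b}$. Hence
$$\int_{t_0}^{t_*}\|z\|\,dt+|u(t_*)|\le CkE(r)^2.\tag{7}$$

On $[t_*,0]$, write $\phi_i-\tilde\phi_i=a_i(\tilde L_i(\phi_i)-\tilde L_i(\tilde\phi_i))$ with $a_i\in[1/\Lambda,1/\alpha]$. This equals $a_iz_i+f_i$ with $|f_i|\le E(\phi_i)/\alpha$. Lemma 2.8 with $\theta=1/2$ gives
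$$\|\zeta\|\le CR,\qquad\text{where } R:=\Gamma+kE(r)^2.$$

**Step 2: the two extreme bidders.** Here $y_i=2\tanh(z_i/2)$ and $|z_i|\le T$, so $|y_i|\le|z_i|\le(1+T)|y_i|$. Let $\bar w_i=(w_i+\tilde w_i)/2\in[0,1]$. Then $\dot\psi_i\ge(1-\bar w_i)/\Lambda$. Also $\omega_i\ge e^{-T}\bar w_i$, because $q_i,\tilde q_i\in[e^{-T},1]$. So the bracket in (6) has absolute value at least $c|z_i|$.

At each time, let $i^+$ and $i^-$ maximize and minimize $\zeta_i$, and put $\Sigma=|z_{i^+}|+|z_{i^-}|$. By (6),
$$\frac d{dt}\Big(\max_i\zeta_i-\min_i\zeta_i\Big)\ge c\Sigma-4\|f\|-4\|\zeta\|.$$
The quantity being differentiated is nonnegative at $t_*$ and zero at time $0$. Integration gives $\int_{t_*}^0\Sigma\,dt\le CR$.

**Step 3: the remaining bidders.** We claim that, on $(t_*,0)$,
$$\|z\|\le C(\Sigma+\|f\|).\tag{8}$$
Assume $z\ne0$, so that $i^+\ne i^-$. Let $\beta=(\dot b+\dot{\tilde b})/2$. Every $\bar m_l$ is at least $\beta$. Call $i$ *wide* if $\bar m_i>6\beta$.

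A wide bidder has $m_i>2\dot b$ or $\tilde m_i>2\dot{\tilde b}$. The inequality $m_i>2\dot b$ means $\dot x_i>1/2$. On each path this holds for at most one bidder, and by Lemma 2.6(a) only if $k<2(1+\kappa)$.

If $i^+$ is not wide, (5) gives $y_l\le6y_{i^+}$ for all $l$. If $i^-$ is not wide, it gives $y_l\ge6y_{i^-}$ for all $l$. There are three cases.

- *Neither is wide.* The two bounds give (8).
- *Exactly one is wide.* One of the bounds holds and $k<2(1+\kappa)$. Together with $\sum_lz_l=0$, this gives (8).
- *Both are wide.* Name them $i$ and $j$ so that $m_i>2\dot b$ and $\tilde m_j>2\dot{\tilde b}$. Every other margin on either path is at most $4\beta$, so $m_i,\tilde m_j>8\beta$. For $l\notin\{i,j\}$ it follows that
$$m_j-\tilde m_j<-4\beta\le m_l-\tilde m_l\le4\beta<m_i-\tilde m_i.$$
Adding $u$ gives $a_jz_j+f_j\le a_lz_l+f_l\le a_iz_i+f_i$, and (8) follows.

**Step 4: localizing.** Steps 1–3 show that $\int_{t_0}^0\|z\|\,dt\le CR$. Choose $\tau_0\in(0,1)$ and let $\sigma=k\mu(\tau_0)$. This number does not depend on $k$ and is at most $\tau_0/\Lambda$. By Lemma 2.6(b), $\phi_i(t)\ge r+\sigma/k$ once $t\ge t_0+\tau_0$. Therefore
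$$\alpha\Gamma\le\tau_0E(r)+T\,E(r+\sigma/k).$$
Also $E(r)\le\tau_0/k+E(r+\sigma/k)$, so $kE(r)^2$ obeys the same bound. Taking $\tau_0=c\xi$ proves the lemma. $\square$

#### 2.3.3 Completing the Proof of Theorem 2.2

Solving (2) for $L_i(r)$ with approximate inputs gives the update
$$\Phi_i(\hat W,\hat x)=-\frac1{\hat W_0}\left(\hat W_i+\int_{\log\hat W_0}^0e^t\,\hat x_i(t)\,dt\right).$$

**Lemma 2.10.** *There is $\sigma=\sigma(\alpha,\eta,\gamma)>0$ with the following property. Let $L$ be the true profile, and let $\tilde x$ come from an equilibrium path of an admissible pair $(\tilde L,r)$. Suppose $\hat W_0\in[\gamma,1]$ and*
$$|\hat W_0-W_0(r)|\le k\nu,\qquad \max_{i\in[k]}|\hat W_i-W_i(r)|\le\nu,\qquad \sup_{t\le0}\|\hat x-\tilde x\|\le2\nu.$$
*Then $\|\Phi(\hat W,\hat x)-L(r)\|\le C\nu+\frac12E(r)+CE(r+\sigma/k)$.*

*Proof.* By (2), the quantity $\hat W_0(L_i(r)-\Phi_i)$ equals
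$$(\hat W_0-W_0)L_i(r)+(\hat W_i-W_i)+\int_{\log\hat W_0}^0e^t(\hat x_i-\tilde x_i)\,dt+\int_{\log\hat W_0}^{t_0}e^t\tilde x_i\,dt+\int_{t_0}^0e^t(\tilde x_i-x_i)\,dt.$$
Since $|L_i|,|\tilde x_i|\le T/k$, the first four terms contribute at most $(2T+3)\nu$. Bound the last by Lemma 2.9 with $\xi=\gamma/2$. $\square$

Now let $\nu=\max_{i\in[k]}\sup_{r\ge p}|W_i(r)-\tilde W_i(r)|$ and $\tilde L=\log\tilde G$. Since probabilities sum to one, $|W_0-\tilde W_0|\le k\nu$. By (2), $\Phi(\tilde W(r),\tilde x)=\tilde L(r)$. Applying Lemma 2.10 at every reserve in $[r,1)$, and using the monotonicity of $E$, we obtain
$$E(r)\le C\nu+\tfrac12E(r)+CE(r+\sigma/k)\qquad\text{for all } r\in[p,1].\tag{9}$$
Move $\frac12E(r)$ to the left and iterate, starting from $r=p$. By (1), the argument reaches $1$ after at most $\lceil T/(\Lambda\sigma)\rceil$ steps, and from there on $E$ vanishes. Hence $E(p)\le C\nu$. $\blacksquare$

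### 2.4 Proof of Theorem 2.3

The algorithm needs to compute equilibrium paths. The next lemma is proved in Appendix A.

**Lemma 2.11.** *Let $x$ come from an equilibrium path of an admissible pair $(L,r)$, and let $\nu\in(0,1/2)$. Given $L$, $r$ and $\nu$, one can compute a piecewise linear $\hat x$ with $\sup_{t\le0}\|\hat x-x\|\le2\nu$, using $(k/\nu)^C$ operations and evaluations of the $L_i^{-1}$.*

Set $\nu=c\varepsilon$, $J=\lceil(1-p)/\nu\rceil$, $\Delta=(1-p)/J$ and $r_j=1-j\Delta$.

> **Algorithm 1.** Set $\hat L_i(v)=\alpha(v-1)$ on $[r_1,1]$. For $j=1,\dots,J-1$:
>
> 1. Run $N$ auctions with announced reserve $r_j$. Let $\hat W$ be the outcome frequencies, with $\hat W_0$ raised to $\gamma$ if it is smaller.
> 2. Compute $\hat x$ for $(\hat L,r_j)$ by Lemma 2.11.
> 3. Let $\hat L_i(r_{j+1})$ be the point of $[\hat L_i(r_j)-\Lambda\Delta,\ \hat L_i(r_j)-\alpha\Delta]$ nearest to $\Phi_i(\hat W,\hat x)$. Interpolate linearly on $[r_{j+1},r_j]$.
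>
> Return $\hat G_i=\exp\hat L_i$.

**Sampling error.** We have $W_i(r_j)\le1-G_i(p)\le T/k$ and $k\nu\le T$. By (1), $J\le C/(k\nu)$. Take $N=\lceil Ck^{-1}\nu^{-2}\log(2kJ/\delta)\rceil$. By Bernstein's inequality, with probability at least $1-\delta$, every $\hat W_i$ with $i\ge1$ is within $\nu$ of its mean in every round. Then $\hat W_0$ is within $k\nu$ of $W_0(r_j)$. The total $(J-1)N$ satisfies the stated bound.

**Propagation.** Step 3 keeps $\hat L$ admissible. Let $E$ compare $L$ with the final $\hat L$, and put $\rho_j=\|\hat L(r_j)-L(r_j)\|$.

If step 3 raises $\Phi_i$, the new value lies between $\Phi_i$ and $L_i(r_{j+1})+\rho_j$, because $L_i$ has slope at most $\Lambda$. If it lowers $\Phi_i$, the new value lies between $L_i(r_{j+1})-\rho_j$ and $\Phi_i$. Thus $\rho_{j+1}\le\max\{\rho_j,\|\Phi-L(r_{j+1})\|\}$. Since $\|L(r_{j+1})-L(r_j)\|\le\Lambda\nu$, Lemma 2.10 gives
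$$\rho_{j+1}\le\max\Big\{\rho_j,\ C\nu+\tfrac12E(r_j)+CE(r_j+\sigma/k)\Big\}.$$
The second entry is nondecreasing in $j$, and $\rho_1\le\Lambda\nu$. For $r\in[r_{j+1},r_j]$ we have $E(r)\le\max_{l\le j+1}\rho_l+\Lambda\nu$. So (9) holds again, and $E(p)\le C\nu\le\varepsilon$. The running time follows from Lemma 2.11. $\blacksquare$

### 2.5 Lower Bounds

We say that the reserve is *concealed* if the bidders keep playing the equilibrium of the auction without a reserve. This is the partial observation model of [BMM15, CDIZ22], with bids generated in equilibrium. Part (c) below is the familiar cube-root barrier, included so that all comparisons concern the same class of distributions.

**Theorem 2.12.** *Let $\alpha=1/2$, $\eta=2$, $\gamma=1/4$ and $p=1-1/k$, and let $\varepsilon\le c/k$ and $\delta\le1/8$. Suppose an algorithm chooses $n$ reserves, possibly adaptively, and is $\varepsilon$-accurate with probability at least $1-\delta$ for every $G$ satisfying Assumption 1.1.*

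*(a) If reserves are announced and only $Z$ is seen, then $n\ge c(k\varepsilon)^{-3}\log(1/\delta)$.*

*(b) If reserves are concealed and only $Z$ is seen, then $n\ge c(k\varepsilon)^{-5}\log(1/\delta)$.*

*(c) If reserves are concealed and all bids are seen, then $n\ge c(k\varepsilon)^{-3}\log(1/\delta)$.*

*Proof.* We use symmetric bidders with value quantile function $V$. Without a reserve, the equilibrium bid at quantile $q$ is $B(q)=q^{1-k}\int_0^qV(s)\,d(s^{k-1})$. Equivalently, $V=B+qB'/(k-1)$. The base instance has $V_0(q)=q$ and $B_0(q)=(k-1)q/k$.

Let $h\le1/(2k)$. Choose $J\ge1/(4kh)$ disjoint intervals $I_j=(q_j,q_j+h)$ in $[1-\frac1k,1-\frac1{2k}]$. Fix a nonzero smooth function $\chi\ge0$ supported in $(0,1)$. For a small absolute constant $a$, define instance $j$ by
$$B_j(q)=B_0(q)+a(k-1)h^2\,\chi\Big(\frac{q-q_j}h\Big).$$
Then
$$V_j-V_0=a(k-1)h^2\chi+aqh\chi',\qquad V_j'=1+akh\chi'+aq\chi''\in[\tfrac12,2].$$
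Each instance satisfies Assumption 1.1. Its value distribution function agrees with the uniform one outside $I_j$, and their largest difference lies in $[ch,h]$. Choose $h=C\varepsilon$ so that this difference exceeds $2\varepsilon$.

Let $P_j$ be the law of the whole experiment under instance $j$. The algorithm distinguishes $P_0$ from $P_j$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality says that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}(P_0\|P_j)\ge\log\frac1{4\delta}$ for every $j$. It remains to bound the smallest of these divergences.

(a) At reserve $r$ there is no sale with probability $V_j^{-1}(r)^k$, and otherwise the winner is uniform. This law differs from the base law only if $r\in I_j$. In that case both no-sale probabilities lie in $[1/4,e^{-1/2}]$ and differ by at most $kh$, so the divergence is at most $C(kh)^2$. Each reserve lies in at most one $I_j$. By the chain rule, $\sum_j\mathrm{KL}(P_0\|P_j)\le Cn(kh)^2$. Some $j$ therefore has divergence at most $Cn(kh)^3$.

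(b) Now the no-sale probability is $B_j^{-1}(r)^k$. The functions $B_j^{-1}$ and $B_0^{-1}$ differ only on $B_0(I_j)$, and there by at most $Ckh^2$. The same argument gives a divergence of at most $Cn(kh)^5$.

(c) We have $B_j'/B_0'=1+akh\chi'$. So the two bid densities agree outside a set of probability $h$, and on that set their ratio is $1+O(akh)$. The $nk$ bids give a divergence of at most $Cn(kh)^3$. $\blacksquare$

## 3 Estimation from the Winner and the Price

We now let the econometrician record the price and randomize the reserve.

**Definition 3.1 (Announced-Lottery Data).** The econometrician announces two numbers $r\le r'$. After the bids are submitted, a fair coin selects one of them as the reserve. She observes the coin, the winner $Z$ and, if there is a sale, the price $Y$. The bidders play an arbitrary, possibly mixed, equilibrium, which stays the same while an announcement is repeated.

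For existence of equilibria with a random reserve, see [JS05]. We use only the fact that bids are best responses.

**Theorem 3.2 (Near-Parametric Estimation).** *Under Assumption 1.1, there is a polynomial-time algorithm that chooses its announcements adaptively, uses*
$$n\le\frac C{\varepsilon^2}\log^3\frac1\varepsilon\,\log\frac1{\varepsilon\delta}$$
*observations as in Definition 3.1, and is $\varepsilon$-accurate with probability at least $1-\delta$.*

### 3.1 Approach

Raising a bid to $r'$ doubles its chance of meeting the reserve. So each bidder has a threshold type at which she switches from bids below $r'$ to bids of at least $r'$. This type is the point where two *optimal payoffs* cross. Optimal payoffs, unlike optimal bids, depend on the rivals' bid distributions in a Lipschitz way, and the factor of two makes the crossing transversal.

We can therefore estimate both the threshold and the mass of types between $r$ and the threshold, with no density estimation. Short intervals need proportionally fewer auctions, and we add up the increments along a binary tree.

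### 3.2 Proof of Theorem 3.2

#### 3.2.1 The Threshold Type

Fix a bidder $i$ and an interval $[r,r+\ell]\subseteq[p,1]$. Announce $r$ and $r'=r+\ell/3$. Let $F_j$ be the distribution function of bidder $j$'s bid, counting abstention as a bid of $0$, and let $Q=\prod_{j\ne i}F_j$. For $v\ge r'$ define
$$A(v)=\tfrac12\sup_{r\le b<r'}(v-b)Q(b),\qquad B(v)=\sup_{r'\le b\le v}(v-b)Q(b).$$

**Lemma 3.3.** *In every equilibrium, $F_j(r-)=G_j(r)$ for all $j$, and ties at bids of at least $r$ have probability zero. The function $B-A$ increases with slope at least $\gamma/2$. It has a zero $v^*\in[r+\ell/3,\,r+2\ell/3]$, and $F_i(r'-)=G_i(v^*)$.*

*Proof.* Suppose types below $r$ bid at least $r$ with positive probability. By independence, there is then a positive probability of a sale while all values are below $r$. A positive mass of types would have negative expected payoff, which is impossible.

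Thus all rivals bid below $r$ with probability at least $\gamma$. A type $v>r$ can secure a positive payoff, so she bids in $[r,v)$. This proves $F_j(r-)=G_j(r)$. If two bidders had a common atom at some $b\ge r$, either would gain by bidding slightly more. So there are no ties.

For a type $v\ge r'$ of bidder $i$, the supremum of the payoff over bids in $[r,r')$ is $A(v)$, and over bids of at least $r'$ it is $B(v)$. Here we use that an atom of a rival can be overbid by an arbitrarily small amount.

Both functions are continuous. The slopes of $A$ are at most $Q(r')/2$, those of $B$ are at least $Q(r')$, and $Q(r')\ge\gamma$. Moreover,
$$B(r')=0<A(r'),\qquad B(r+2\ell/3)\ge(\ell/3)\,Q(r')\ge A(r+2\ell/3).$$
So there is a unique zero $v^*$, and it lies in the stated interval. Types above $v^*$ bid at least $r'$, and types below it bid less than $r'$. $\square$

#### 3.2.2 Estimating One Increment

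**Lemma 3.4.** *Let $0<\nu\le\ell$ and $\delta'\in(0,1/2)$. From $C\ell\nu^{-2}\log(1/\delta')$ auctions one can compute $\hat v\in[r+\ell/3,\,r+2\ell/3]$ and $\hat D$ such that, with probability at least $1-\delta'$,*
$$\big|\hat D-(L_i(\hat v)-L_i(r))\big|\le\nu.$$

*Proof.* We use four concentration bounds, each with failure probability at most $\delta'/4$.

Keep the $N$ auctions in which the coin selects $r$. Bids are independent of the coin, so these are independent observations of the highest bid and its owner, censored below $r$. By a Chernoff bound,
$$\xi:=\sqrt{\log(1/\delta')/N}\le c\nu/\sqrt\ell.$$

Let $H=\prod_jF_j$, which is at least $\gamma$ from $r$ upward. For atomless bids, $\Pr(Z=j,Y\in dy)=H(y)\,d\log F_j(y)$. This gives the competing-risks identity used in [CDIZ22, Section 2.1]: for $S\subseteq[k]$ and $y\ge r$,
$$-\log\prod_{j\in S}F_j(y)=\mathbb E\left[\frac{\mathbf 1\{Z\in S,\ Y>y\}}{H(Y)}\right].\tag{10}$$

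Equilibrium bids may have atoms. To remove them, append an independent uniform label in $[0,1]$ to each bid and order bids lexicographically. There are no ties, so the winner is unchanged. Her label is independent of $(Y,Z)$ and can be simulated. Then (10) holds for labelled bids. The choices $y=(b,0)$ and $y=(b,1)$ give $F_j(b-)$ and $F_j(b)$.

Estimate the right side of (10) by a sample mean, replacing $H$ by its empirical version truncated below at $\gamma$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality shows that this replacement changes $1/H$ by at most $C\xi$.

Take $S=[k]\setminus\{i\}$. Apply DKW also to $y\mapsto\Pr(Z\in S,Y>y)$, and integrate by parts against the monotone function $1/H\le1/\gamma$. This yields a step function $\hat Q$ with $\sup_{b\ge r}|\hat Q(b)-Q(b)|\le C\xi$.

Define $\hat A$ and $\hat B$ from $\hat Q$. They are piecewise linear, and on $[r+\ell/3,r+2\ell/3]$ they are within $C\ell\xi$ of $A$ and $B$. Let $\hat v$ minimize $|\hat B-\hat A|$ on this interval. By Lemma 3.3,
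$$|\hat v-v^*|\le C\ell\xi.$$

Next, Lemma 3.3 and (10) give
$$L_i(v^*)-L_i(r)=\mathbb E\left[\frac{\mathbf 1\{Z=i,\ r\le Y<r'\}}{H(Y)}\right].$$
Let $\hat D$ be the sample version. The event in the numerator has probability at most $G_i(v^*)-G_i(r)\le\eta\ell$. By Bernstein's inequality, its frequency is at most $C(\ell+\xi^2)$, and the sample mean computed with the true $H$ has error at most $C(\sqrt\ell\,\xi+\xi^2)$. Replacing $H$ adds at most $C\xi(\ell+\xi^2)$.

Since $L_i$ is $\Lambda$-Lipschitz and $\xi\le 1$, the total error is at most $C(\sqrt\ell\,\xi+\xi^2)$. This is at most $\nu$ by the bound on $\xi$ and the assumption $\nu\le\ell$. $\square$

#### 3.2.3 Completing the Proof of Theorem 3.2

Let $d=\lceil\log_{3/2}(2\Lambda/\varepsilon)\rceil$ and $\nu=\varepsilon/(2\Lambda(d+1))$.

First announce $r=r'=p$. By (10), $-L_i(p)=\mathbb E[\mathbf 1\{Z=i\}/H(Y)]$. By DKW and Hoeffding's inequality, $C\nu^{-2}\log(k/\delta)$ auctions give estimates $\hat L_i(p)$ that are all within $\nu$, with probability at least $1-\delta/2$.

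Then treat each bidder $i$ separately, starting from the interval $[p,1]$. Whenever an interval $[r,r+\ell]$ is longer than $\varepsilon/(2\Lambda)$, apply Lemma 3.4 with fresh auctions, split the interval at $\hat v$, and set
$$\hat L_i(\hat v)=\hat L_i(r)+\hat D.$$

Each child has between one third and two thirds of its parent's length. So each tree has depth at most $d$, and by (1) there are at most $6T/\varepsilon$ splits over all bidders. With $\delta'=c\varepsilon\delta$, all of them succeed with probability at least $1-\delta/2$.

Every computed value is $\hat L_i(p)$ plus at most $d$ increments, so its error is at most $(d+1)\nu\le\varepsilon/2$. On each final interval, use the value at its left endpoint, capped at $0$. This adds at most $\varepsilon/2$ to the error.

At each depth, the intervals of all bidders together have length at most $k(1-p)\le C$. The number of auctions is therefore at most $Cd\nu^{-2}\log\frac1{\varepsilon\delta}$, as claimed. $\blacksquare$

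## 4 Conclusion

The bidders' response to an announced reserve is a source of information. With it, the identity of the winner determines asymmetric value distributions, at the same cube-root rate as passive observation of all bids. With prices and a coin flip, the rate becomes nearly parametric.

Some gaps remain. The constants in Theorems 2.2 and 2.3 come from iterating (9) and grow very quickly with $\eta/\alpha$ and $1/\gamma$, whereas the effective-support bounds of [CDIZ22] are polynomial in $1/\gamma$. Theorems 2.3 and 2.12(a) differ by a factor of up to $k\log(1/\varepsilon)$. We also do not claim that Theorem 3.2 is optimal: bids depend on $G$ as well as on the realized values, so lower bounds for direct sampling do not transfer.

## A Omitted Proof of Lemma 2.11

We use backward shooting [MMRS94] and control its error with Lemma 2.8. If $t_0\ge-\nu$, output $\hat x=0$. Otherwise put
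$$\tau_1=c\nu\mu(\nu),\qquad t_*=t_0+\tau_1,\qquad \mu_1=\mu(\tau_1)\le\tau_1,\qquad h=c\mu_1^2.$$
Let $V_i=L_i^{-1}$, extended to $\mathbb R$ with slope $1/\Lambda$.

**The procedure.** For each $\bar b\in h\mathbb Z\cap[0,1]$, start from $(\tilde x,\tilde b)=(0,\bar b)$ at time $0$. Run Euler's method for (3) backward to $t_*$, with margins $V_i(\tilde x_i)-\tilde b$ and step $h$, shortening the last step if needed. Discard the run if:

- at some node, a margin lies outside $[\mu_1/2,2]$ or some $\tilde w_i$ exceeds $2$; or
- at the end, $|\tilde b(t_*)-r|>2\tau_1$.

Output the polygon $\tilde x$ of any surviving run, held constant for $t\le t_0+\nu$. This takes $Ck/h^2\le(k/\nu)^C$ operations.

**Each run is a trajectory.** During a step, define $\tilde\phi_i$ as $\tilde b$ plus bidder $i$'s margin at the node where the step began. Up to the last node it reaches, the run then satisfies Definition 2.5. Since $|\dot{\tilde x}_i|\le1$ and $0\le\dot{\tilde b}\le2$, we have $|\tilde\phi_i-V_i(\tilde x_i)|\le Ch$.

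Compare the equilibrium path with the run by Lemma 2.8, taking $\theta=1$. Then $\psi_i=\phi_i$ is Lipschitz and nondecreasing. We may take $a_i$ to be a difference quotient of $V_i$, so that $\|f\|\le Ch$. By (5),
$$|1-e^{-z_i}|\le2\|\zeta\|/m_i.\tag{11}$$

**Some run survives.** Consider a run with $|u(0)|\le h$. At every node it reaches, $|u|\le\|\zeta\|\le Ch$. Since $m_i\in[\mu_1,1]$ there, (11) gives $\|z\|\le Ch/\mu_1$. The margins of the run thus differ from the $m_i$ by at most $Ch/\mu_1\le\mu_1/4$. By (3), $\tilde w_i\le\frac53w_i<2$, so the run passes the test at that node. At the end, $0\le b(t_*)-r\le\tau_1$ gives $|\tilde b(t_*)-r|\le\tau_1+Ch\le2\tau_1$.

**Every surviving run is accurate.** A survivor has $|u(t_*)|\le3\tau_1$, so Lemma 2.8 gives $\|\zeta\|\le C\tau_1$. For $t\ge t_0+\nu$, (11) and Lemma 2.6(b) give $|1-e^{-z_i}|\le C\tau_1/\mu(\nu)\le\nu/2$, and hence $\|z\|\le\nu$. Before time $t_0+\nu$, each $x_i$ changes by at most $\nu$. The output is therefore within $2\nu$ of $x$ everywhere. $\blacksquare$
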